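\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\sqrt{-1}}

\title{Asymptotic achievability of the Holevo bound\\
by successive Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Yamagata, Fujiwara
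and Gill that the Holevo bound is asymptotically achievable for the local
shift parameter. The estimator measures collective observables one after
another with Gaussian noise, and is analysed by means of one Gaussian integral
and a first-order Taylor expansion. The argument requires only
differentiability of the model at the reference point, and covers every value
of the local parameter.
\end{abstract}

\section{Introduction}

An experimenter holds $n$ quantum systems, each prepared in the state
$\rho_\theta$, and may measure them jointly in order to learn
$\theta\in\R^d$. Write $\theta=\theta_0+h/\sqrt n$ with $\theta_0$ known, and
judge an estimator of $h$ by its covariance matrix, weighted by a positive
matrix $G$. The benchmark for this problem is the Holevo bound \cite{Holevo}.
Yamagata, Fujiwara and Gill \cite[Theorem~3.1]{YFG} proved that, under a
smoothness condition, the bound is reached as $n\to\infty$ by asymptotically
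unbiased estimators, for all $h$ in any prescribed countable dense set. This
is the statistical theorem to which their theory of quantum local asymptotic
normality (QLAN) leads, and it is the theorem that we prove anew.

It helps to look at the classical problem first. Choose statistics
$B_1,\dots,B_d$ whose expectations vanish at $\theta_0$ and have the identity
as their Jacobian there. Given $n$ independent observations $\omega_k$, the
vector $n^{-1/2}\sum_k B(\omega_k)$ has mean $h+o(1)$, and its covariance
tends to that of $B$. Optimising over $B$ gives the Cram\'er--Rao bound, and
no limit theorem is needed.

The same calculation works in the quantum case for one coordinate at a time.
The difficulty is that the $d$ sums no longer commute. For a pair of
observables with commutator $-2\ii s$, the cost of this is familiar. Measuring
the first with added noise of variance $v$ disturbs the second by noise of
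variance $s^2/v$, and the least total cost is
\begin{equation}\label{eq:tradeoff}
\inf_{v>0}\Bigl(v+\frac{s^2}{v}\Bigr)=2|s|.
\end{equation}
This is exactly the form of the noncommutative term in the Holevo bound. Our
proof applies this trade-off directly to the $n$ systems.

The earlier proofs are less direct. Hayashi and Matsumoto \cite{HM} treated
qubits by representation theory, which also underlies the strong QLAN of
Gu\c{t}\u{a} and Kahn \cite{GK,KG} and the attainability results of Yang,
Chiribella and Hayashi \cite{YCH}. The proof in \cite{YFG,YFGsupp} expands a
quantum log-likelihood ratio, establishes a quantum version of Le Cam's third
lemma, solves the estimation problem in the limiting quantum Gaussian model,
and carries the solution back to finite $n$. Fujiwara and Yamagata
\cite[Theorem~5.3]{FY} removed the restriction to a dense set within a further
development of that theory. More recently, Zhou \cite{Zhou} reduced the
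problem to pure states through the random purification channel, and Tsang
\cite{Tsang} proposed a coupling to bosonic modes, justified by the quantum
central limit theorem.

The construction closest to ours is that of Ning \cite{Ning}, who builds on
the ordered products of Gaussian kernels in \cite[Lemma~A.1]{YFGsupp}. For
faithful, twice continuously differentiable models, Ning attaches an ancilla
to each copy to cancel the mean commutators, and applies successive Gaussian
measurements of a common width. Fourier inversion then gives a total variation
bound on the joint law of the outcomes, from which the risk of a projected
estimator is estimated. For models whose mean commutators already vanish,
Aziz, Smerzi and Wang \cite{ASW} obtain sharp convergence rates by estimating
the noise and disturbance of successive pointer couplings. They credit earlier
collective measurements of a related kind to Chen \cite{Chen} and to Wang and
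Qiu \cite{WQ}; we know these two papers through the account in \cite{ASW}.

We keep the ordered Gaussian kernels of \cite{YFGsupp,Ning} and make two
changes. First, we give the kernels unequal widths, chosen according to
\eqref{eq:tradeoff}, so that no ancilla is needed. Second, we never study the
joint law of the outcomes. In suitable coordinates the risk involves only the
marginals, and for each marginal the preceding measurements amount exactly to
one random rotation applied to every copy. Given that rotation, the copies are
still i.i.d., and the classical calculation above applies. This removes the
likelihood ratio, the central limit theorem, the Gaussian limit model, Fourier
inversion and truncation from the proof. Beyond calculus and the spectral
theorem, we use only the normal form of a real skew-symmetric matrix.

The ingredients are not new in themselves. The description of an unread
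Gaussian measurement as a random unitary is standard \cite{WM}. The trade-off
\eqref{eq:tradeoff} belongs to the theory of joint and sequential measurements
of conjugate observables \cite{AK,CHT}. The skew-symmetric normal form is the
usual way to separate canonical pairs, as in \cite{Holevo,Tsang}, and
sequences of weak collective measurements were used for pure qubits in
\cite{Shojaee}. Our contribution is the proof obtained by combining them.

Section~\ref{sec:main} defines the estimator and states the results.
Section~\ref{sec:app} illustrates them on qubit models, and
Section~\ref{sec:concl} contains some closing comments. The proofs, which are
complete, occupy Appendix~\ref{sec:proofs}.

The scope of the argument should be made clear. As in
\cite[Theorem~3.1]{YFG}, the model is i.i.d., the point $\theta_0$ is known,
and only achievability is asserted. The structural results on QLAN in
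\cite[Section~2]{YFG} are neither used nor reproved here.

\section{Main results}\label{sec:main}

\subsection{The Holevo bound}

Let $\{\rho_\theta;\ \theta\in\Theta\}$ be a family of density operators on a
finite dimensional Hilbert space $\cH$, where $\Theta\subset\R^d$ is open.
Assume that $\theta\mapsto\rho_\theta$ is differentiable at $\theta_0$, and
write $\rho:=\rho_{\theta_0}$ and $\partial_i\rho$ for its value and partial
derivatives there. A \emph{weight matrix} is a real positive definite
$d\times d$ matrix $G$.

\begin{defn}[Holevo bound]\label{def:holevo}
A list $B=(B_1,\dots,B_d)$ of observables on $\cH$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\Tr\rho B_j=0,\qquad \Tr(\partial_i\rho)B_j=\delta_{ij}
\qquad(1\le i,j\le d).
\end{equation}
With $Z_{ij}(B):=\Tr\rho B_jB_i$, the \emph{Holevo bound} is
\begin{equation}\label{eq:holevo}
C_{\theta_0}(\rho_\theta,G):=\min_{B\text{ admissible}}
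\Bigl\{\Tr G\Re Z(B)+\Tr\bigl|\sqrt G\,\Im Z(B)\sqrt G\bigr|\Bigr\}.
\end{equation}
\end{defn}

Admissible lists exist if and only if the $\partial_i\rho$ are linearly
independent. Without this the bound is not defined, so we assume it throughout.

\begin{rem}
The minimum is attained whatever the rank of $\rho$. Let $P$ be the projection
onto $\ker\rho$. Since $P\rho_\theta P\ge0$ vanishes at the interior point
$\theta_0$, we have $P(\partial_i\rho)P=0$. Replacing $B_j$ by $B_j-PB_jP$
therefore affects neither \eqref{eq:adm} nor $Z(B)$. On lists with $PB_jP=0$
for all $j$, the quadratic form $\Tr G\Re Z(B)$ is positive definite, so the
minimisation can be restricted to a compact set.
\end{rem}

An estimator $M^{(n)}$ of $h$ is a positive operator-valued measure (POVM) on
$\cH^{\otimes n}$ with outcomes in $\R^d$. We denote by $E_h^{(n)}[M^{(n)}]$
and $V_h^{(n)}[M^{(n)}]$ the mean and the covariance matrix of its outcome in
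the state $\rho_{\theta_0+h/\sqrt n}^{\otimes n}$.

\subsection{Successive Gaussian measurements}

For $v>0$, let
\[
g_v(y):=(2\pi v)^{-1/4}e^{-y^2/(4v)},
\]
so that $g_v^2$ is the density of $N(0,v)$. The operators $g_v(yI-A)$,
$y\in\R$, describe a measurement of the observable $A$ with added noise of
variance $v$. The following standard lemma gives the statistics of this
measurement and its effect on the state.

\begin{lem}\label{lem:gauss}
Let $A$ be an observable on a finite dimensional Hilbert space, and put
$K(y):=g_v(yI-A)$. Then
\begin{equation}\label{eq:moments}
\int K(y)^2\,dy=I,\qquad \int yK(y)^2\,dy=A,\qquad
\int y^2K(y)^2\,dy=A^2+vI.
\end{equation}
Moreover, for every operator $W$,
\begin{equation}\label{eq:kick}
\int K(y)\,W\,K(y)\,dy=\E\bigl[e^{-\ii tA}\,W\,e^{\ii tA}\bigr],
\qquad t\sim N\Bigl(0,\frac1{4v}\Bigr).
\end{equation}
\end{lem}

Given observables $X_1,\dots,X_d$ on $\cH$ and numbers $v_1,\dots,v_d>0$, put
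\[
X_j^{(n)}:=\frac1{\sqrt n}\sum_{k=1}^n
I^{\otimes(k-1)}\otimes X_j\otimes I^{\otimes(n-k)},
\qquad K_j(y):=g_{v_j}\bigl(yI-X_j^{(n)}\bigr).
\]
Measuring $X_1^{(n)},\dots,X_d^{(n)}$ in this order corresponds to
\begin{equation}\label{eq:povm}
\Pi^{(n)}(dx):=K_1(x_1)\cdots K_d(x_d)\,K_d(x_d)\cdots K_1(x_1)\,dx,
\qquad x\in\R^d.
\end{equation}
This is a POVM: its density is positive, and integrating over
$x_d,\dots,x_1$ in turn gives $I$ by \eqref{eq:moments}.

The next lemma expresses the mean and variance of each outcome, exactly and
for every $n$, in terms of a single copy.

\begin{lem}\label{lem:marginal}
Let $\tau$ be a state on $\cH$, and let $t=(t_1,\dots,t_d)$ have independent
coordinates $t_l\sim N(0,1/(4v_l))$. Define
\[
U_{j,t}:=e^{-\ii t_{j-1}X_{j-1}/\sqrt n}\cdots e^{-\ii t_1X_1/\sqrt n},
\qquad \tau_{j,t}:=U_{j,t}\,\tau\,U_{j,t}^*,
\]
where $U_{1,t}:=I$, and
\[
m_j(t):=\sqrt n\,\Tr\tau_{j,t}X_j,\qquad
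w_j(t):=\Tr\tau_{j,t}X_j^2-(\Tr\tau_{j,t}X_j)^2.
\]
Then the outcome $x$ of $\Pi^{(n)}$ in the state $\tau^{\otimes n}$ satisfies
\begin{equation}\label{eq:exact}
\E[x_j]=\E[m_j(t)],\qquad
\Var[x_j]=v_j+\E[w_j(t)]+\Var[m_j(t)].
\end{equation}
\end{lem}

The three terms in the variance are the added noise, the spread of the
observable itself, and the disturbance due to the earlier measurements.

\subsection{Achievability of the Holevo bound}\label{sec:achieve}

Fix a minimiser $B$ in \eqref{eq:holevo}. Every real skew-symmetric matrix is
orthogonally similar to a direct sum of blocks
$\bigl(\begin{smallmatrix}0&a\\-a&0\end{smallmatrix}\bigr)$ and a zero matrix
\cite[Corollary~2.5.11]{HJ}. Choose an orthogonal matrix $R$ that brings
$\sqrt G\,\Im Z(B)\sqrt G$ to this form, and set
\[
T:=R\sqrt G,\qquad X_j:=\sum_k T_{jk}B_k,\qquad
S:=\Im Z(X)=T\,\Im Z(B)\,T^{\top},\qquad s_l:=\sum_{j>l}|S_{lj}|.
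\]
Thus $S$ has the block form just described, and $s_l$ vanishes unless $l$ is
the first index of a block. We have
\begin{equation}\label{eq:S}
T^{\top}T=G,\qquad 2S_{lj}=\ii\,\Tr\rho[X_l,X_j],\qquad
\sum_{j>l}S_{lj}^2=s_l^2,
\end{equation}
the last because each row of $S$ has at most one nonzero entry. Since
$\Tr|S|=2\sum_j s_j$, the Holevo bound becomes
\begin{equation}\label{eq:C}
C_{\theta_0}(\rho_\theta,G)=\sum_{j=1}^d\bigl(\Tr\rho X_j^2+2s_j\bigr).
\end{equation}

\begin{defn}[The estimator]\label{def:est}
The estimator $M^{(n)}$ performs the measurement \eqref{eq:povm} for these
observables $X_j$, with
\[
v_j:=s_j+n^{-1/4},
\]
and reports $T^{-1}x$.
\end{defn}

\begin{thm}\label{thm:main}
Suppose that $\theta\mapsto\rho_\theta$ is differentiable at $\theta_0$. For
any weight matrix $G$, the estimators of Definition~\ref{def:est} satisfy
\[
E_h^{(n)}[M^{(n)}]=h+o(1),\qquad
\Tr GV_h^{(n)}[M^{(n)}]=C_{\theta_0}(\rho_\theta,G)+O(n^{-1/4})
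\]
as $n\to\infty$, uniformly for $h$ in any bounded subset of $\R^d$.
\end{thm}

This contains the theorem of Yamagata, Fujiwara and Gill, which we state with
their definition of the quantum log-likelihood ratio $\cL_h$ written out.

\begin{cor}[{\cite[Theorem~3.1]{YFG}}]\label{cor:YFG}
Suppose that $\rho_{\theta_0+h}=e^{\cL_h/2}\rho_{\theta_0}e^{\cL_h/2}$
whenever $\theta_0+h\in\Theta$, where $\cL_h$ is Hermitian, differentiable
near $h=0$ and twice differentiable at $h=0$. Let $G$ be a weight matrix and
$D\subset\R^d$ a countable dense set. Then there are estimators $M^{(n)}$ with
$E_h^{(n)}[M^{(n)}]\to h$ and
$\Tr GV_h^{(n)}[M^{(n)}]\to C_{\theta_0}(\rho_\theta,G)$ for all $h\in D$.
\end{cor}

Indeed, the hypothesis makes $\rho_\theta$ differentiable at $\theta_0$, and
Theorem~\ref{thm:main} gives the conclusion for all $h\in\R^d$.

\section{Applications to quantum statistics}\label{sec:app}

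We describe the estimator for some qubit models. Below,
$\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices.

\begin{example}[Faithful qubit states]
Let $\rho_\theta=\frac12(I+\theta^1\sigma_1+\theta^2\sigma_2+\theta^3\sigma_3)$
and $\theta_0=(0,0,r)$ with $0\le r<1$. As in \cite[Example~3.2]{YFG}, take
for $G$ the Fisher information matrix of the symmetric logarithmic
derivatives, namely $\operatorname{diag}(1,1,(1-r^2)^{-1})$. The only
admissible list is $(\sigma_1,\sigma_2,\sigma_3-rI)$, and with $T=\sqrt G$ we
obtain
\[
X=\Bigl(\sigma_1,\ \sigma_2,\ \frac{\sigma_3-rI}{\sqrt{1-r^2}}\Bigr),
\qquad S_{12}=-r,\qquad (s_1,s_2,s_3)=(r,0,0).
\]
Hence the Holevo bound is $3+2r$. It is achieved by measuring the first
collective spin component with noise of variance about $r$, and then the other
two almost sharply. The degenerate point $r=0$ needs no separate treatment.

The trade-off \eqref{eq:tradeoff} can be seen here at finite $n$. For $h=0$ we
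have $m_2(t)=-r\sqrt n\sin(2t_1/\sqrt n)$, so \eqref{eq:exact} gives
\[
\Var[x_1]=1+v_1,\qquad
\Var[x_2]=1+v_2+\frac{(n-1)r^2}{2}\bigl(1-e^{-2/(nv_1)}\bigr).
\]
The last term is asymptotic to $r^2/v_1$, and both variances tend to $1+r$.
\end{example}

\begin{example}[Pure states and change of rank]
For $\theta$ in the open unit disk, consider
\[
\rho_\theta=\tfrac12\bigl(I+\theta^1\sigma_1+\theta^2\sigma_2
+(1-\|\theta\|^2)^{\alpha}\sigma_3\bigr),\qquad \alpha\ge\tfrac12,
\]
with $\theta_0=0$ and $G=I$. We may take $X=(\sigma_1,\sigma_2)$, so that
$(s_1,s_2)=(1,0)$ and the Holevo bound is $4$. For $\alpha=\frac12$ this is a
pure state model. For $\alpha>\frac12$ the state is pure at the origin and
faithful elsewhere, so the hypothesis of Corollary~\ref{cor:YFG} fails.
Theorem~\ref{thm:main} applies in both cases, with the same estimator.
\end{example}

\section{Concluding remarks}\label{sec:concl}

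We have obtained the achievability of the Holevo bound from an exact formula
for the first two moments of successive Gaussian measurements. The proof gives
the two terms of \eqref{eq:holevo} a direct meaning at finite $n$. The first
is the spread of the observables being measured. The second consists of two
asymptotically equal parts, the noise that we choose to add and the
disturbance that we cause.

The simplicity comes from asking only for what the theorem asserts. Confidence
regions require the joint law of the outcomes, for which we refer to
\cite{Ning}. Lower bounds for general estimators and models that are not
i.i.d.\ are treated in \cite{FY}, and adaptation to an unknown $\theta_0$ in
\cite{YCH}. The exponent $1/4$ was chosen to keep the estimates short, and we
do not claim that it is optimal; compare \cite{ASW}.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:gauss}}

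Work in an eigenbasis of $A$. On an eigenvector with eigenvalue $a$, the
operator $K(y)^2$ acts as the density of $N(a,v)$, which gives
\eqref{eq:moments}. Both sides of \eqref{eq:kick} multiply the matrix entry of
$W$ between eigenvectors with eigenvalues $a$ and $b$ by a scalar. The two
scalars agree, since completing the square gives
\[
\int g_v(y-a)\,g_v(y-b)\,dy=e^{-(a-b)^2/(8v)}
=\E\bigl[e^{-\ii t(a-b)}\bigr].
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:marginal}}

The outcome has the density
\[
\Tr\bigl[K_d(x_d)\cdots K_1(x_1)\,\tau^{\otimes n}\,
K_1(x_1)\cdots K_d(x_d)\bigr].
\]
All integrands have Gaussian decay, so the order of integration is free.
Integrating over $x_d,\dots,x_{j+1}$ in turn removes the corresponding
factors, by cyclicity of the trace and \eqref{eq:moments}. Integrating over
$x_1,\dots,x_{j-1}$ in turn replaces the corresponding factors, by
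\eqref{eq:kick}, with conjugations by the random unitaries
\[
e^{-\ii t_lX_l^{(n)}}=\bigl(e^{-\ii t_lX_l/\sqrt n}\bigr)^{\otimes n}
\qquad(l=1,\dots,j-1).
\]
Consequently $x_j$ has the density
\[
y\longmapsto\E\bigl[\Tr\tau_{j,t}^{\otimes n}K_j(y)^2\bigr].
\]
In the product state $\tau_{j,t}^{\otimes n}$, the observable $X_j^{(n)}$ has
mean $m_j(t)$ and variance $w_j(t)$. By \eqref{eq:moments}, the law of $x_j$
is therefore a mixture, over $t$, of laws with mean $m_j(t)$ and variance
$v_j+w_j(t)$. The formulas for the mean and variance of a mixture give
\eqref{eq:exact}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $h$ range over a bounded set, take $n$ so large that
$\theta_0+h/\sqrt n\in\Theta$, and apply Lemma~\ref{lem:marginal} to
$\tau:=\rho_{\theta_0+h/\sqrt n}$. All error terms below are uniform in $h$
and, where it appears, in $t\in\R^d$. Differentiability and \eqref{eq:adm}
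give
\begin{equation}\label{eq:local}
\tau=\rho+O(n^{-1/2}),\qquad \sqrt n\,\Tr\tau X_j=(Th)_j+o(1).
\end{equation}

Regard $\tau_{j,t}$ as a function of $t/\sqrt n$. Its first and second partial
derivatives are bounded on all of $\R^d$, because they are sums of products of
unitaries, $\tau$, and at most two of the $X_l$. Taylor's theorem thus yields
\[
\tau_{j,t}=\tau+O\Bigl(\frac{\|t\|}{\sqrt n}\Bigr),\qquad
\tau_{j,t}=\tau-\frac{\ii}{\sqrt n}\sum_{l<j}t_l[X_l,\tau]
+O\Bigl(\frac{\|t\|^2}{n}\Bigr).
\]
By \eqref{eq:S} and \eqref{eq:local},
\[
-\ii\,\Tr\bigl([X_l,\tau]X_j\bigr)=\ii\,\Tr\tau[X_l,X_j]
=2S_{lj}+O(n^{-1/2}).
\]
Insert the first expansion into $w_j$, recalling that $\Tr\rho X_j=0$, and the
second into $m_j$. With $\varepsilon(t):=(1+\|t\|^2)/\sqrt n$, we find
\begin{equation}\label{eq:expand}
\begin{aligned}
w_j(t)&=\Tr\rho X_j^2+O(\varepsilon(t)),\\
m_j(t)&=\sqrt n\,\Tr\tau X_j+2\sum_{l<j}S_{lj}t_l+O(\varepsilon(t)).
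\end{aligned}
\end{equation}

Since $v_l\ge n^{-1/4}$, we have $\E\|t\|^4=O(n^{1/2})$, so $\varepsilon(t)$
has $L^2$ norm $O(n^{-1/4})$. The term $2\sum_{l<j}S_{lj}t_l$ has mean zero
and variance $\sum_{l<j}S_{lj}^2/v_l$. This variance is at most $\sum_l s_l$,
because $S_{lj}^2\le s_l^2$ and $v_l\ge s_l$. Substituting \eqref{eq:expand}
into \eqref{eq:exact}, and bounding the cross term in $\Var[m_j(t)]$ by the
Cauchy--Schwarz inequality, we obtain
\[
\E[x_j]=(Th)_j+o(1),\qquad
\Var[x_j]=\Tr\rho X_j^2+v_j+\sum_{l<j}\frac{S_{lj}^2}{v_l}+O(n^{-1/4}).
\]

The first relation says that $T^{-1}x$ has mean $h+o(1)$. Summing the second
over $j$ and using \eqref{eq:S},
\[
\Tr GV_h^{(n)}[M^{(n)}]=\sum_j\Var[x_j]
=\sum_j\Bigl(\Tr\rho X_j^2+v_j+\frac{s_j^2}{v_j}\Bigr)+O(n^{-1/4}).
\]
Finally,
\[
0\le v_j+\frac{s_j^2}{v_j}-2s_j=\frac{(v_j-s_j)^2}{v_j}\le n^{-1/4},
\]
and comparison with \eqref{eq:C} completes the proof. \qed

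\end{document}
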